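# Implicit Regularization of AdaDelta Beyond the Euclidean Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaDelta with positive numerical stability terms is known to share the Euclidean max-margin bias of gradient flow on homogeneous networks. We determine its bias when those terms are zero. Let $\kappa>0$ be the ratio of the decay rates of its two moving averages. On every locally Lipschitz, homogeneous and definable network, once the loss certifies perfect training accuracy, the flow converges in direction to a Karush-Kuhn-Tucker (KKT) point of an explicitly weighted $\ell_{1+1/\kappa}$ margin problem. The loss is of order $t^{-1/\kappa}$ times a power of $\log t$ that we determine. For the discrete algorithm with a single decay coefficient $\rho$, we prove the corresponding result with $\kappa=\rho$, on smooth networks and under assumptions on the trajectory. For positive stability terms, we extend the known rates and KKT characterization to all $\kappa$ and all decay schedules. We also show that directional convergence can fail under the previously published hypotheses, and give a sharp condition on the schedule that restores it.

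## 1 Introduction

When many parameter vectors fit the training data, the optimizer decides which one is learned. Soudry et al. (2018) showed that gradient descent selects the linear classifier of largest Euclidean margin. Lyu and Li (2020) and Ji and Telgarsky (2020) carried this over to gradient flow on non-smooth homogeneous definable networks, where the direction of the parameters tends to that of a KKT point of the margin problem.

Wang et al. (2021) found the same bias for RMSProp, and Englert, Lazić and Semler (2024, Theorem 2) found it for a continuous version of AdaDelta (Zeiler, 2012). In both works the numerical stability terms eventually dominate the moving averages, so the method becomes gradient flow with an almost constant preconditioner. This leaves a question:

*Which margin does AdaDelta maximize when the moving averages remain in control?*

**Our contributions.** We keep the networks, losses and separation assumption of Englert et al., and allow the two averages to decay at rates in any ratio $\kappa$. Their flow has $\kappa=1$.

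- Without stability terms, we prove directional convergence to a KKT point for a weighted $\ell_{1+1/\kappa}$ norm, with tight rates (Theorem 2(A)). Every exponent in $(1,\infty)$ occurs. We assume neither smoothness nor convergence of the subgradients.
- With positive stability terms, we prove the rates and the KKT property of limit directions for every $\kappa$ and every schedule (Theorem 2(B)).
- For $\kappa=1$, we give a sharp condition on the schedule for directional convergence (Theorem 2(B,C)). The counterexample satisfies the hypotheses of Englert et al. (2024, Theorem 2) and of Wang et al. (2021, Theorem 3), so the convergence claims there need an additional hypothesis.
- We show that discrete AdaDelta without stability terms behaves like the flow with $\kappa=\rho$ (Theorem 10). Its decay coefficient therefore selects the norm $\ell_{1+1/\rho}$.

**Further related work.** Steepest descent is biased towards the margin in its own norm. Gunasekar et al. (2018) proved this for linear predictors, and Tsilivis et al. (2025) for limit directions of steepest flow on homogeneous networks. Adam without a stability term has an $\ell_\infty$ bias under decaying learning rates. This was shown by Zhang, Zou and Cao (2024) for linear predictors and by Gronich and Vardi (2026a) for smooth homogeneous networks. The latter work treats Adam as approximate steepest descent, a viewpoint we share. It assumes directional convergence, and for non-smooth networks also convergence of normalized subgradients. Gronich and Vardi (2026b) showed that Adam's bias changes with the learning rate schedule. Schechtman and Schreuder (2025) characterized limit directions of discrete subgradient descent.

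The flow to which we reduce Theorem 2(A) uses a general power of the second moment, as in Padam (Chen et al., 2020). Its memoryless counterpart is the Powerball method (Yuan et al., 2019).

## 2 Preliminaries

**Basic notation.** Products, quotients, powers and inequalities of vectors are componentwise, and $x^{[c]}=\operatorname{sign}(x)|x|^c$. The norm $\|\cdot\|$ is Euclidean. An *arc* is a locally absolutely continuous function, and statements about its derivative hold almost everywhere. Positive constants $c,C,K$, and those hidden in $\lesssim$ and $\asymp$, may depend on the problem and the trajectory but not on time.

**Predictor and loss functions.** For data $(x^{(i)},y^{(i)})_{i=1}^n$ with labels $\pm1$ and parameters $w\in\mathbb R^p$, put $m_i(w)=y^{(i)}\Phi(w,x^{(i)})$ and $\mathcal L(w)=\sum_i\ell(m_i(w))$. Here $\ell(m)$ is $e^{-m}$ or $\log(1+e^{-m})$.

**Assumption 1.** *The functions $m_i$ are locally Lipschitz, positively homogeneous of degree $L>0$, and definable in an o-minimal structure that contains the exponential function.*

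We write $\partial$ for the Clarke subdifferential. It is locally bounded, has a closed graph, and satisfies $\partial\mathcal L\subseteq\sum_i\ell'(m_i)\partial m_i$ (Clarke, 1983, Chapter 2). Homogeneity gives $\partial m_i(cw)=c^{L-1}\partial m_i(w)$ for $c>0$, and Euler's identity $\langle w,\partial m_i(w)\rangle=\{Lm_i(w)\}$ (Lyu and Li, 2020, Theorem B.2).

**Definability and the chain rule.** Real powers, $\mathcal L$ and the graph of $\partial\mathcal L$ are definable. We use two standard facts (van den Dries, 1998). A definable function of $y>0$ is $C^1$, monotone and of constant sign for small $y$. A definable family of nonempty sets has a definable selection.

**Proposition 1** (Davis et al., 2020, Theorem 5.8). *If $f$ is locally Lipschitz and definable and $w$ is an arc, then for almost all $t$ we have $(f\circ w)'(t)=\langle d,w'(t)\rangle$ for every $d\in\partial f(w(t))$.*

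**AdaDelta trajectories.** With $z_k\in-\partial\mathcal L(w_k)$, the discrete algorithm is

$$g_{k+1}=\rho g_k+(1-\rho)z_k^2,\qquad w_{k+1}=w_k+\eta\sqrt{\frac{\varepsilon+h_k}{\delta+g_{k+1}}}\,z_k,\qquad h_{k+1}=\rho h_k+(1-\rho)\frac{(w_{k+1}-w_k)^2}{\eta^2}.\tag{1}$$

For the flow, fix $\kappa>0$ and a measurable schedule $a\colon[0,\infty)\to[0,1]^p$, and let $A(t)=\int_0^ta$. A *trajectory* consists of arcs $g,h,w$ on $[0,\infty)$ with $g(0),h(0)\ge0$ such that, for some $z(t)\in-\partial\mathcal L(w(t))$,

$$g'=a(z^2-g),\qquad h'=\kappa a\big((w')^2-h\big),\qquad w'=Pz,\qquad P=\sqrt{\frac{\varepsilon+h}{\delta+g}}.\tag{2}$$

We call $P$ the adapter. Since $g'\ge-ag$ and $h'\ge-\kappa ah$, both averages stay nonnegative, and stay positive if they start positive. Proposition 1 shows that the loss is nonincreasing. Englert et al. consider (2) with $a=1-\rho(t)$, $\kappa=1$, $\delta,\varepsilon>0$ and $A(\infty)=\infty$.

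**Assumption 2.** *$\mathcal L(w(t_0))<\ell(0)$ at some time $t_0$.*

**Margin problems and rates.** For $\nu>0$, let $r=1+1/\nu$ and $q=1+\nu$. For a vector $\chi>0$, let $\mathrm M(\nu,\chi)$ be the problem

$$\text{minimize }\tfrac1r\|w/\chi\|_r^r\qquad\text{subject to } m_i(w)\ge1\text{ for all }i.$$

A feasible $w$ is a *KKT point* if the gradient of the objective lies in $\sum_i\pi_i\partial m_i(w)$ for some $\pi_i\ge0$ that vanish when $m_i(w)>1$. Its direction is then a *KKT direction*. A *limit direction* is a limit point of $w(t)/\|w(t)\|$. We say that $w$ *has the $\nu$-rates* if, for large $t$,

$$\mathcal L(w(t))\asymp t^{-1/\nu}(\log t)^{-r(1-1/L)},\qquad\|w(t)\|\asymp(\log t)^{1/L}.$$

The $1$-rates are those of Englert et al.

## 3 Main result

**Theorem 2.** *Let $\kappa>0$, and consider any trajectory of (2) under Assumptions 1 and 2.*

**(A)** *Suppose that $\delta=\varepsilon=0$, that $g(0),h(0)>0$, and that $a>0$ is constant in time. Then $w$ has the $\kappa$-rates and converges in direction to a KKT point of $\mathrm M(\kappa,\chi)$, where*
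$$\chi=\big(h(0)/g(0)^\kappa\big)^{1/(2+2\kappa)}.$$

**(B)** *Suppose that $\delta,\varepsilon>0$, with any schedule. Then $P$ has a positive limit $\chi^2$, and $\chi_j=(\varepsilon_j/\delta_j)^{1/4}$ whenever $A_j(\infty)=\infty$. Moreover $w$ has the $1$-rates, and every limit direction is a KKT direction of $\mathrm M(1,\chi)$. The direction converges if $\inf_{t,j}a_j(t)>0$, or if $\kappa=1$ and*
$$\int_3^\infty a_j(t)\,e^{-A_j(t)}\log\log t\;dt<\infty\quad\text{for all }j.\tag{3}$$

**(C)** *Condition (3) is sharp in the following sense. Let $\bar a\colon[0,\infty)\to[0,1/2]$ be any scalar schedule that violates (3) and whose integral $\bar A$ is unbounded. Then there is an instance of (B) with $\kappa=1$, $\delta=\varepsilon=1$ and $|A_j-\bar A|\le3/2$ for all $j$, whose direction does not converge.*

Condition (3) is mild. If $a_j(t)=c/(t\log t\log\log t)$ for large $t$, it holds exactly when $c>1$, whereas $A_j(\infty)=\infty$ for every $c>0$.

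The main difficulty lies in (A). For $\kappa\ne1$ the adapter tends to zero or infinity, so the framework of Wang et al. does not apply. If $g$ equalled $z^2$, the trajectory would be a reparameterized steepest flow. On a non-smooth network, however, $z$ is only known to be measurable, and we have no pointwise bound on $g-z^2$. We will split its effect on the margin into a nonnegative term and terms that average out.

**Normalized quantities.** Passing to the coordinates $w/\chi$ multiplies $z$ by $\chi$, preserves Assumption 1, and turns $\mathrm M(\nu,\chi)$ into $\mathrm M(\nu,1)$. We therefore state the lemmas for $\chi=1$ and a fixed $\nu>0$. For $w$ in $\Omega=\{\mathcal L<\ell(0)\}$ and $z\in-\partial\mathcal L(w)$, define

$$\alpha=\ell^{-1}(\mathcal L),\qquad N=\|w\|_r,\qquad u=w/N,\qquad b=u^{[1/\nu]},$$
$$F=\log(\alpha/N^L),\qquad\lambda=L\alpha|\ell'(\alpha)|/N,\qquad\zeta=z/\lambda,\qquad Y=\mathcal LN^{L-1}.$$

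Then $b=\nabla N$ and $\langle b,u\rangle=1$. The quantity $e^F$ is the smoothed margin of Lyu and Li, taken in the $\ell_r$ norm. The first lemma collects versions of their basic estimates.

**Lemma 3.** *On $\Omega$, the function $F$ is bounded above, $\alpha\le\min_im_i$, and*
$$|\ell'(\alpha)|\asymp\mathcal L\asymp e^{-\alpha},\qquad0\le\langle\zeta-b,u\rangle\lesssim1/\alpha,\qquad e^FY\asymp\lambda\lesssim\|z\|\lesssim Y.$$

*Proof.* From $\ell(m_i)\le\mathcal L$ we get $0<\alpha\le m_i\lesssim N^L$. For $m\ge0$, both losses satisfy $e^{-m}/2\le|\ell'(m)|\le\ell(m)\le e^{-m}$. This gives the first chain and $\lambda\asymp e^FY$. With the homogeneity of $\partial m_i$ it also gives $\|z\|\lesssim Y$. By Euler's identity,
$$\langle\zeta,u\rangle=\frac{\sum_i|\ell'(m_i)|m_i}{\alpha|\ell'(\alpha)|}.$$
Now $|\ell'|$ equals $\ell$ or $1-e^{-\ell}$, which are subadditive functions of $\ell$. Hence $\sum_i|\ell'(m_i)|\ge|\ell'(\alpha)|$, so $\langle\zeta,u\rangle\ge1$ and $\|z\|\gtrsim\lambda$. The numerator is at most $\alpha\mathcal L+\sum_ie^{-m_i}(m_i-\alpha)\le\alpha\mathcal L+ne^{-\alpha}$. Since $\mathcal L/|\ell'(\alpha)|=1+O(e^{-\alpha})$, the quotient is $1+O(1/\alpha)$. ∎

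Along an arc in $\Omega$, Proposition 1 gives, for every choice of $z$,
$$F'=(L/N)\langle\zeta-b,w'\rangle.\tag{4}$$
Introduce a clock $\sigma$ by $\sigma'=\lambda^\nu/N$, and let $v=w'/\lambda^\nu$. Then
$$\frac{dF}{d\sigma}=L\langle\zeta-b,v\rangle\ge L\langle\zeta-b,v-u\rangle,\qquad\frac{du}{d\sigma}=v-u-\langle b,v-u\rangle u.\tag{5}$$

The rates will follow from a single differential inequality.

**Lemma 4.** *Let $w$ be an arc in $\Omega$ with $\inf F>-\infty$ and $\inf\alpha>0$. Suppose that an arc $E$ satisfies $E/\mathcal L\to1$ and $-E'\asymp\lambda^q$ for large $t$. Then $w$ has the $\nu$-rates and $\sigma'\asymp1/(t\log t)$.*

*Proof.* We have $N^L\asymp\alpha$ and $\lambda\asymp\mathcal L\alpha^{1-1/L}$. A positive limit of $E$ would keep $-E'$ bounded away from zero, so $E\to0$. Hence $-E'\asymp E^{1+\nu}(\log(1/E))^{q(1-1/L)}$. Separating variables gives $t\asymp E^{-\nu}(\log(1/E))^{-q(1-1/L)}$. Thus $\alpha\asymp\log(1/E)\asymp\log t$, and the claims follow by substitution. ∎

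Next we prove a Kurdyka-Łojasiewicz inequality at infinity. It plays the role of the inequalities of Ji and Telgarsky (2020), and uses the curve selection argument of Kurdyka (1998). The weights $|u_j|$ deal with the degeneracy of the $\ell_r$ sphere at the coordinate hyperplanes. Let
$$\theta(w)=\min_{\zeta\in-\partial\mathcal L(w)/\lambda}\Big(\sum_j|u_j|(\zeta_j-b_j)^2\Big)^{1/2}.$$

**Lemma 5.** *For each $F_*\in\mathbb R$ there are $y_0>0$ and a nonincreasing integrable $\psi\colon(0,y_0)\to(0,\infty)$ such that*
$$(\theta+N^{-L/2})\,\psi(F_*-F)\ge1$$
*at every $w\in\Omega$ with $N\ge1$ and $0<F_*-F<y_0$.*

*Proof.* Let $X_y=\{w\in\Omega:N\ge1,\ F=F_*-y\}$. By o-minimality, either $X_y$ is empty for all small $y>0$, and we are done, or it is nonempty for all small $y>0$.

Consider any definable curve $w(y)\in X_y$. For small $y$ it is $C^1$, and $N$ and all $u_j$ are monotone and of constant sign along it. Apply (4) with a $\zeta$ that attains $\theta$, and use Lemma 3 with $\alpha\asymp N^L$. For almost all small $y$,
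$$\frac1L=\Big|\langle\zeta-b,u'\rangle+\langle\zeta-b,u\rangle\frac{N'}N\Big|\lesssim\theta\sum_j\big|(|u_j|^{1/2})'\big|+N^{-L/2}\big|(N^{-L/2})'\big|.$$
Coordinates with $u_j\equiv0$ contribute nothing. The functions $|u_j|^{1/2}$ and $N^{-L/2}$ are bounded and monotone. So $1/(\theta+N^{-L/2})$ is integrable near $y=0$ along every such curve.

Let $f(y)$ be the supremum of this quantity over $X_y$. If $f$ were infinite for all small $y$, we could select a curve on which the quantity exceeds $1/y$, which is impossible. So $f$ is finite for small $y$. Selecting a curve on which the quantity exceeds $f/2$ shows that $f$ is integrable near $0$. It is also monotone there. Take $\psi=f$ if $f$ is nonincreasing, and a constant upper bound otherwise. ∎

We can now give a criterion for convergence. For an arc with a measurable choice of $z$, put
$$Q=\sum_j\Big(|u_j|(\zeta_j-b_j)^2+|b_j|(v_j-u_j)^2\Big).$$

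**Lemma 6.** *Let $w$ satisfy the hypotheses of Lemma 4.*

*(i) If $\int_\sigma^{\sigma+1}(Q+\|\zeta-b\|^2)\to0$ as $\sigma\to\infty$, then every limit direction is a KKT direction of $\mathrm M(\nu,1)$.*

*(ii) Suppose that $\epsilon(\sigma)\ge0$ is nonincreasing and integrable, and that for all large $\sigma_1\le\sigma_2$,*
$$F(\sigma_2)-F(\sigma_1)\ge c\int_{\sigma_1}^{\sigma_2}Q-\int_{\sigma_1}^\infty\epsilon^2.$$
*Then the direction converges.*

*Proof.* All integrals are in $\sigma$, which tends to infinity by Lemma 4. Since $|b_j|=|u_j|^{r-1}\le1$, equation (5) gives
$$\|du^{[r]}/d\sigma\|\lesssim\sqrt Q.\tag{6}$$

(i) Suppose that $u(\sigma_k)\to u_*$ with $\sigma_k\to\infty$. By (6), $u\to u_*$ uniformly on $[\sigma_k,\sigma_k+1]$. We can thus choose times in these intervals along which $u\to u_*$ and $\zeta\to u_*^{[1/\nu]}$. At those times $\zeta\in\sum_i\pi_i\partial m_i(u)$, where
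$$0\le\pi_i=|\ell'(m_i(w))|N^{L-1}/\lambda\lesssim\ell(m_i(w))/\mathcal L\le1.$$
Let $\gamma=\min_im_i(u_*)\ge\inf e^F>0$. As $N\to\infty$, we have $\pi_i\to0$ whenever $m_i(u_*)>\gamma$. Passing to a subsequence yields $u_*^{[1/\nu]}\in\sum_{i:\,m_i(u_*)=\gamma}\pi_i^*\partial m_i(u_*)$ with $\pi_i^*\ge0$. By homogeneity, $\gamma^{-1/L}u_*$ is a KKT point.

(ii) Since $F$ is bounded, the hypothesis implies that $F$ has a limit $F_*$ and that $R(\sigma)=\int_\sigma^\infty Q$ is finite. With $T(\sigma)=\int_\sigma^\infty\epsilon^2$, it gives $F_*-F\ge cR-T$. By (6), it suffices to show that $\sqrt Q$ is integrable. We cover the large values of $\sigma$ by three sets.

On the first set, $\sqrt Q<N^{-L/2}\asymp(\log t)^{-1/2}$. This is integrable because $\sigma'\asymp1/(t\log t)$.

On the second set, $\sqrt Q\ge N^{-L/2}$ and $cR>2T$. Here $F_*-F\ge cR/2>0$ and $\theta\le\sqrt Q$, so Lemma 5 gives $\sqrt Q\le2Q\,\psi(cR/2)$. As $dR/d\sigma=-Q$, the integral is at most $(4/c)\int_0^{y_0}\psi$.

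On the third set, $cR\le2T$. Let $I_k$ be its intersection with $[2^k,2^{k+1}]$. If $I_k$ is nonempty, then
$$\int_{I_k}Q\le R(\inf I_k)\lesssim T(2^k)\le\sum_{l\ge k}2^l\epsilon(2^l)^2.$$
By Cauchy-Schwarz,
$$\sum_k\int_{I_k}\sqrt Q\lesssim\sum_k2^{k/2}\sum_{l\ge k}2^{l/2}\epsilon(2^l)\lesssim\sum_l2^l\epsilon(2^l).$$
The last sum is finite because $\epsilon$ is nonincreasing and integrable. ∎

**Zero stability terms.** Assume the setting of (A), and let $\nu=\kappa$. From (2),
$$(\log h)'=\kappa a(z^2/g-1)=\kappa(\log g)',$$
so $h=\chi^{2q}g^\nu$ at all times. Put $s=\chi\sqrt g>0$ and pass to the coordinates $w/\chi$. The flow becomes
$$w'=s^{\nu-1}z,\qquad(s^2)'=a(z^2-s^2).$$
For every $\mu>0$ we therefore have
$$s^{\mu-2}(z^2-s^2)=\frac2{\mu a}(s^\mu)'.\tag{7}$$
Define $S=\|s\|_q$ and $E=\mathcal L+\sum_j2s_j^q/(qa_j)$. Since $\mathcal L'=-\sum_js_j^{q-2}z_j^2$, taking $\mu=q$ in (7) gives the energy identity
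$$E'=-S^q.\tag{8}$$
Also $|w'|\le(s^\nu+s^{\nu-2}z^2)/2$, so taking $\mu=\nu$ gives
$$\int_{t_1}^{t_2}\|w'\|\,dt\lesssim\int_{t_1}^{t_2}S^\nu\,dt+S(t_2)^\nu.\tag{9}$$

These two facts yield rough rates before any lower bound on $F$ is known.

**Lemma 7.** *We have $E/\mathcal L\to1$ and $N=t^{o(1)}$, and both $\lambda$ and $S$ are $t^{-1/\nu+o(1)}$. For large $t$ we have $\lambda\lesssim S\lesssim Y$. On $[t,t+\sqrt t]$, each of $u$, $\log N$ and $\log\lambda$ varies by at most $t^{-1/2+o(1)}$.*

*Proof.* For $t\ge t_0$, the function $\alpha$ is positive and nondecreasing, so $N\gtrsim1$. Also $S^q\lesssim E\le E(t_0)$. Put
$$M(t)=1+\int_{t_0}^tS^\nu,\qquad\Lambda=1+\log(E(t_0)/E).$$
Then $N\lesssim M$ by (9). By variation of constants,
$$s(t)^2=e^{-a(t-t_0)}s(t_0)^2+\int_{t_0}^tae^{-a(t-\tau)}z(\tau)^2\,d\tau.\tag{10}$$
We have $\|z\|\gtrsim\lambda\asymp(1+\alpha)e^{-\alpha}/N$, and $(1+\alpha)e^{-\alpha}$ is nonincreasing in time. So for $t\ge t_0+1$,
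$$S(t)\gtrsim\inf_{[t-1,t]}\lambda\gtrsim\mathcal L(t)\alpha(t)/M(t).\tag{11}$$

We claim that $S\gtrsim E\Lambda/M$. If $\mathcal L\ge E/2$, this follows from (11) and $\alpha\gtrsim\Lambda$. Otherwise $S^q\gtrsim E$, and so $S\gtrsim E^{1/q}\gtrsim E\Lambda$. By the claim and (8),
$$\Lambda'=M'S/E\gtrsim\Lambda M'/M.$$
Hence $M\lesssim\Lambda^K$ for some $K$. Then $-E'\gtrsim E^q\Lambda^{-Kq}$, which forces $E\to0$.

Since $\alpha$ is bounded away from zero, $\log(\alpha|\ell'(\alpha)|)$ is a Lipschitz function of $\log\mathcal L$. Together with $\|z\|\lesssim Y$ and $1\lesssim N\lesssim M$, this gives
$$|(\log\mathcal L)'|+|(\log N)'|+|(\log\lambda)'|+\|u'\|\lesssim M^L\|w'\|.\tag{12}$$
By (9) and $M(t+1)\le M(t)+C$, the integral of (12) over $[t,t+1]$ is $O(\Lambda(t)^{KL}E(t)^{\nu/q})$, which tends to zero. Thus (11) gives $S\gtrsim\lambda$. It also follows that $Y(\tau)\lesssim Y(t)\exp\big((t-\tau)\min_ja_j/4\big)$ for $t_0\le\tau\le t$, so (10) gives $S\lesssim Y$.

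Consequently $S\lesssim\mathcal L\Lambda^{KL}$, so $S^q=o(\mathcal L)$ and $E/\mathcal L\to1$. The two bounds on $S$ now read $S=E^{1+o(1)}$. Integrating (8) gives $E=t^{-1/\nu+o(1)}$. So $M$, $N$ and $\alpha$ are $t^{o(1)}$, and the orders of $\lambda$ and $S$ follow. The last assertion follows from (9) and (12). ∎

The next lemma says that $z^2$ and $s^2$ agree on average, even against weights that depend on $s$. Write $\bar s=s/\lambda$.

**Lemma 8.** *Let $\mu>0$, and let $\varphi$ be Hölder continuous on the unit $\ell_r$ sphere. There is $c>0$ such that, for each $j$ and all large $t_1\le t_2$,*
$$\Big|\int_{\sigma(t_1)}^{\sigma(t_2)}\varphi(u)\,\bar s_j^{\,\mu-2}(\zeta_j^2-\bar s_j^2)\,d\sigma\Big|\lesssim t_1^{-c}.$$

*Proof.* By (7), the integral is a constant multiple of $\int f\,(s_j^\mu)'\,dt$, where $f=\varphi(u)\lambda^{\nu-\mu}/N$. Consider a block $[t,t']$ with $t'\le t+\sqrt t$. By Lemma 7 there is $c\in(0,1/2)$ such that on this block
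$$\sup|f|\cdot\sup s_j^\mu\le t^{-1+o(1)},\qquad\sup|f-f(t)|\cdot\sup s_j^\mu\lesssim t^{-1-c}.$$
From (7) we have $(s_j^\mu)'\ge-\mu a_js_j^\mu/2$. So $|(s_j^\mu)'|\le(s_j^\mu)'+\mu a_js_j^\mu$, and the total variation of $s_j^\mu$ on the block is $O(\sqrt t\,\sup s_j^\mu)$. Writing $f=f(t)+(f-f(t))$, the block contributes $O(t^{-1+o(1)}+t^{-1/2-c})=O(t^{-1/2-c})$. Summing over consecutive blocks, all but the last of full length, gives $O(\int_{t_1}^\infty t^{-1-c}dt)$. ∎

We need one elementary inequality. Let $\Gamma(x,y)=(x-y)(x^{[\nu]}-y^{[\nu]})$ and $X=\max(|x|,|y|)$. For $x\ne y$, the quotient $(x^{[\nu]}-y^{[\nu]})/(x-y)$ is within constant factors of $X^{\nu-1}$. So for $x,y$ in a bounded set,
$$X^\nu(x-y)^2+X(x^{[\nu]}-y^{[\nu]})^2+|x-y|^{2+\nu}\lesssim\Gamma(x,y).\tag{13}$$

*Proof of Theorem 2(A).* Fix a coordinate $j$ and omit its index. Write $b=\varsigma B$ with $B\ge0$ and $\varsigma=\pm1$. Then $u=\varsigma B^\nu$ and $v=\bar s^{\nu-1}\zeta$, so
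$$(\zeta-b)(v-u)=\bar s^{\nu-1}\zeta^2-(B\bar s^{\nu-1}+B^\nu)\,\varsigma\zeta+B^{\nu+1}.$$
Substitute
$$\varsigma\zeta=\bar s+\frac{\zeta^2-\bar s^2}{2\bar s}-\frac{(\zeta-\varsigma\bar s)^2}{2\bar s}.$$
This gives the key identity
$$(\zeta-b)(v-u)=D_j+\Big(\bar s^{\nu-1}-\tfrac12B\bar s^{\nu-2}-\tfrac12B^\nu\bar s^{-1}\Big)(\zeta^2-\bar s^2),$$
where
$$D_j=\Gamma(\bar s,B)+\tfrac12\big(B\bar s^{\nu-2}+B^\nu\bar s^{-1}\big)(\zeta-\varsigma\bar s)^2\ge0.$$
Lemma 8 applies to the three terms that contain $\zeta^2-\bar s^2$, with $(\mu,\varphi)$ equal to $(\nu+1,1)$, $(\nu,|u_j|^{1/\nu})$ and $(1,|u_j|)$. With $D=\sum_jD_j$, equation (5) therefore yields, for large $t_1\le t_2$,
$$F(t_2)-F(t_1)\ge L\int_{\sigma(t_1)}^{\sigma(t_2)}D\,d\sigma-Ct_1^{-c}.\tag{14}$$
So $F$ is bounded below and $\int D\,d\sigma<\infty$. Lemmas 3 and 7 now give $\lambda\asymp S\asymp Y$. Hence $\zeta$ and $\bar s$ are bounded, and (8) and Lemma 4 give the $\nu$-rates.

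By this boundedness and (13), in each coordinate
$$|u|(\zeta-b)^2\le2B^\nu(\zeta-\varsigma\bar s)^2+2B^\nu(\bar s-B)^2\lesssim D_j,$$
$$|b|(v-u)^2\le2B\bar s^{2\nu-2}(\zeta-\varsigma\bar s)^2+2B(\bar s^\nu-B^\nu)^2\lesssim D_j.$$
Thus $Q\lesssim D$. By (14), Lemma 6(ii) applies with $\epsilon=1/\log t$, and the direction converges.

To identify the limit, write in each coordinate
$$(\zeta-b)^2=(\zeta^2-\bar s^2)+(\bar s^2-B^2)-2b(\zeta-b).$$
The integral of the first term over $[\sigma,\sigma+1]$ tends to zero by Lemma 8 with $\mu=2$. The other two terms are $O(D^{1/(2+\nu)})$, by (13) and the bound $B^\nu(\zeta-b)^2\lesssim D$. Their integrals tend to zero by Jensen's inequality. Lemma 6(i) completes the proof. ∎

**Positive stability terms.** The next lemma serves both for (B) and for the discrete algorithm. Its use of a time-dependent norm follows Wang et al. (2021).

**Lemma 9.** *Let $\beta>0$ be an arc with $\beta\to1$ and $\int\|\beta'\|\,dt<\infty$. Let $w$ be an arc with $w'=\beta z^{[\nu]}+\xi$, where $z\in-\partial\mathcal L(w)$ is measurable. Assume one of the following:*

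*(a) $\xi=0$, and $w$ enters $\Omega$;*

*(b) $\mathcal L\to0$, and for large $t$ the function $F$ is bounded below and $\|\xi\|\lesssim\mathcal L^c\lambda^\nu$.*

*Then $w$ has the $\nu$-rates, and every limit direction is a KKT direction of $\mathrm M(\nu,1)$. If moreover $\int_3^\infty\|\beta'\|\log\log t\,dt<\infty$, the direction converges.*

*Proof.* In case (a) the loss is nonincreasing. So in both cases we may start at a time after which $w\in\Omega$ and $\alpha\gtrsim1$. Let $\widetilde F=\log\alpha-L\log\|w/\beta^{1/q}\|_r$, so that $\widetilde F-F\to0$.

To differentiate $\widetilde F$ at a time $t_1$, use the fixed coordinates $w/\beta(t_1)^{1/q}$. In them, the velocity at $t_1$ is $z^{[\nu]}+O(\|\xi\|)$. Since $\langle\zeta-b,\zeta^{[\nu]}-u\rangle=\sum_j\Gamma(\zeta_j,b_j)\ge0$, equation (5) gives
$$\widetilde F'\ge-C\|\beta'\|-C(1+\|\zeta\|)\|\xi\|/N,\tag{15}$$
where the first term accounts for the change of the norm. So $F$ is bounded below in case (a) too.

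In both cases we now have $\|z\|\asymp\lambda$, and hence $-\mathcal L'=\langle z,w'\rangle\asymp\lambda^q$ for large $t$. Lemma 4 with $E=\mathcal L$ gives the rates. As $\|\xi\|/N\lesssim\mathcal L^c\sigma'$, the right side of (15) is integrable. Being bounded above, $\widetilde F$ converges, and so does $F$.

Let $\epsilon(t)=\int_t^\infty\|\beta'\|+t^{-c'}$, with $c'>0$ so small that $\|\xi\|/\lambda^\nu\lesssim\epsilon^2$. Put $D=\sum_j\Gamma(\zeta_j,b_j)$. We have $v=\beta\zeta^{[\nu]}+O(\epsilon^2)$ and $\|\beta-1\|\le\epsilon$. Since $\zeta$ is bounded, (13) gives
$$|\zeta_j|^\nu|\zeta_j-b_j|\lesssim\sqrt D,\qquad Q\lesssim D+\epsilon^2,\qquad\|\zeta-b\|^{2+\nu}\lesssim D.$$
By (5),
$$dF/d\sigma\ge LD-C\epsilon\sqrt D-C\epsilon^2\ge c(D+Q)-C'\epsilon^2.$$
Because $F$ converges and $\epsilon\to0$, we get $\int_\sigma^{\sigma+1}(D+Q)\to0$. Lemma 6(i) then applies, by Jensen's inequality. Under the additional hypothesis, Fubini's theorem gives $\int^\infty\epsilon\,dt/(t\log t)<\infty$. So Lemma 6(ii) applies to a constant multiple of $\epsilon$. ∎

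*Proof of Theorem 2(B).* We argue in each coordinate, with $G=\delta+g$ and $H=\varepsilon+h$. Proposition 1 gives $\int Pz^2\le\mathcal L(w(0))$. Since
$$(\sqrt G)'\le z^2/(2\sqrt G)\le Pz^2/(2\sqrt\varepsilon),$$
$G$ is bounded. So $P$ is bounded away from zero, and $\int z^2<\infty$. Next, $(\log H)'\le\kappa z^2/\delta$. So $H$ and $P$ are bounded, and $\int(w')^2<\infty$. Integrating (2) gives
$$\int ag\le g(0)+\int z^2,\qquad\kappa\int ah\le h(0)+\kappa\int(w')^2.\tag{16}$$
Hence $g$, $h$ and $P$ have finite total variation, and $P$ has a positive limit $\chi^2$. If $A_j(\infty)=\infty$, then (16) forces the limits of $g_j$ and $h_j$ to be zero, which identifies $\chi_j$.

In the coordinates $w/\chi$, Lemma 9(a) applies with $\nu=1$ and $\beta=P/\chi^2$. It remains to check its last hypothesis.

If $\inf a>0$, the rates give $z^2+(w')^2=O(t^{-3/2})$. By (2), the same bound then holds for $g$, $h$ and $|P'|$.

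If $\kappa=1$, differentiation gives $(P^2)'=a(\varepsilon-\delta P^2)/G$, as in Englert et al. (2024, Lemma 5). Therefore
$$\varepsilon-\delta P(t)^2=\big(\varepsilon-\delta P(0)^2\big)\exp\Big(-A(t)+\int_0^tag/G\Big).\tag{17}$$
By (16), $|P'|\lesssim ae^{-A}$, so (3) suffices. ∎

By (17), when $\kappa=1$ and $g(0)=h(0)=0$, the adapter is constant and the direction converges for every schedule. Part (C) uses a nonzero initialization, which Englert et al. allow. It is proved in Section 5.

## 4 Finite learning rate

We now study (1) with $\delta=\varepsilon=0$, a scalar $\rho\in(0,1)$, any $\eta>0$, and $g_0,h_0>0$. The update uses $h_k$ together with $g_{k+1}$. Because of this lag, the role of the conserved quantity $h/g^\kappa$ is taken by
$$\omega_k=h_k/g_k^\rho.$$
Lemma 11 below shows that $\omega_k$ is nonincreasing, so it has a limit $\omega_\infty\ge0$. Write $\mathcal L_k=\mathcal L(w_k)$.

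**Assumption 3.** *Each $m_i$ has a locally Lipschitz gradient on $\mathbb R^p\setminus\{0\}$. Moreover $\mathcal L_k\to0$ and $\liminf_k\min_im_i(w_k/\|w_k\|)>0$.*

**Theorem 10.** *Suppose that Assumptions 1 and 3 hold.*

*(i) If $\omega_\infty>0$, then $w_k$ has the $\rho$-rates, and every limit direction is a KKT direction of $\mathrm M(\rho,\omega_\infty^{1/(2+2\rho)})$.*

*(ii) If $\min_j|z_{k,j}|\ge\mathcal L_k^{1+\rho/4}$ for all large $k$, then $\omega_\infty>0$, $\|\omega_k-\omega_\infty\|\le k^{-1/2+o(1)}$, and the direction converges.*

The two trajectory conditions in Assumption 3 are those used for Adam by Gronich and Vardi (2026b). Since $\|z_k\|=\mathcal L_k^{1+o(1)}$, the hypothesis of (ii) is weaker than convergence of the normalized gradient to a vector of full support, which they assume in their intermediate regime.

We first examine a single coordinate. Let $e_k=g_k-z_k^2$. When $z_k\ne0$, let $f_k=|e_k|/z_k^2$ and $\tau_k=|z_{k+1}^2/z_k^2-1|$.

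**Lemma 11.** *We have $0<\omega_{k+1}\le\omega_k$ and $|w_{k+1}-w_k|\le C_\rho\,\eta\sqrt{\omega_0}\,|z_k|^\rho$. For small $f_k$ we have $\omega_{k+1}/\omega_k=1-O(f_k^2)$. Also*
$$e_{k+1}=\rho e_k+z_k^2-z_{k+1}^2,\qquad f_{k+1}\le\frac{\rho f_k+\tau_k}{1-\tau_k}\quad\text{if }\tau_k<1.\tag{18}$$
*In particular, if $z_k\neq0$ and $\sum\tau_k^2<\infty$ from some index on, then $\omega_\infty>0$.*

*Proof.* Let $x=g_k/g_{k+1}\in(0,1/\rho]$. Since $(1-\rho)z_k^2=g_{k+1}-\rho g_k$, we have $h_{k+1}=h_k(1+\rho-\rho x)$. Hence
$$\omega_{k+1}/\omega_k=x^\rho\big(1-\rho(x-1)\big).$$
This is positive. It is at most $1$ because $x^\rho\le1+\rho(x-1)$, and it is $1-O((x-1)^2)$ near $x=1$. From $g_{k+1}\ge(1-\rho)z_k^2$ we get $|x-1|=(1-\rho)|e_k|/g_{k+1}\le f_k$. The same inequality bounds the step
$$w_{k+1}-w_k=\eta\sqrt{\omega_k}\,x^{\rho/2}g_{k+1}^{(\rho-1)/2}z_k.\tag{19}$$
The relations (18) follow from $g_{k+1}-z_k^2=\rho e_k$. Once $\tau_k$ is small, they give $f_{k+1}\le\frac{1+\rho}2f_k+2\tau_k$. So $\sum\tau_k^2<\infty$ implies $\sum f_k^2<\infty$, and the product of the ratios $\omega_{k+1}/\omega_k$ is positive. ∎

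*Proof of Theorem 10.* Assumption 3 gives $\|w_k\|^L\asymp\log(1/\mathcal L_k)$. So every power of $\|w_k\|$ is $\mathcal L_k^{o(1)}$, and by Lemmas 3 and 11,
$$\Delta_k:=\|w_{k+1}-w_k\|\le\mathcal L_k^{\rho+o(1)}.$$
Interpolate $w_k$ and $\omega_k$ linearly to arcs $w(t)$ and $\omega(t)$, and put $z(t)=-\nabla\mathcal L(w(t))$. On $[k,k+1]$ each $m_i$ changes by $o(1)$. Hence $\mathcal L(w(t))=(1+o(1))\mathcal L_k$ there, and $F$ is eventually bounded below. By homogeneity, $\nabla m_i$ and its Lipschitz constant on the segment are bounded by powers of $\|w_k\|$. Since $\ell''(m)\le e^{-m}$,
$$\|z(t)-z_k\|\le\mathcal L_k^{1+o(1)}\Delta_k\le\mathcal L_k^{1+\rho+o(1)}\quad\text{for }t\in[k,k+1].\tag{20}$$
As $\mathcal L_{k+1}/\mathcal L_k\to1$, the contraction in (18) now gives $\|e_k\|\le\mathcal L_k^{2+\rho+o(1)}$.

(i) We claim that on $[k,k+1]$,
$$w'(t)=\eta\sqrt{\omega(t)}\,z_k^{[\rho]}+O\big(\mathcal L_k^{\rho+\rho^2/4}\big).$$
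In a coordinate with $|z_{k,j}|<\mathcal L_k^{1+\rho/4}$, both $w_j'$ and the main term are within the error bound, by Lemma 11. In any other coordinate, $f_k\le\mathcal L_k^{\rho/2+o(1)}$. There $x$, $g_{k+1}/z_k^2$ and $\omega(t)/\omega_k$ are all $1+O(f_k)$, so (19) proves the claim.

By (20) and Hölder continuity, replacing $z_k^{[\rho]}$ by $z(t)^{[\rho]}$ adds an error of at most $\mathcal L_k^{\rho+\rho^2+o(1)}$. Pass to the coordinates $w/\chi$ with $\chi=(\eta^2\omega_\infty)^{1/(2+2\rho)}$. Since $\lambda=\mathcal L^{1+o(1)}$, Lemma 9(b) applies with $\nu=\rho$ and $\beta=\sqrt{\omega/\omega_\infty}$. A scalar factor in $\chi$ does not affect the KKT points.

(ii) Each coordinate of the step has the sign of the corresponding coordinate of $z_k$. So by (20), for large $k$,
$$\mathcal L_k-\mathcal L_{k+1}\ge\mathcal L_k^{1+\rho/4}\Delta_k-\mathcal L_k^{1+\rho+o(1)}\Delta_k\ge\tfrac12\mathcal L_k^{1+\rho/4}\Delta_k.$$
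In every coordinate, (20) also gives $\tau_k\le\mathcal L_k^{-\rho/4+o(1)}\Delta_k\le\mathcal L_k^{3\rho/4+o(1)}$. Thus for large $k$,
$$\tau_k^2\le\mathcal L_k^{\rho/2+o(1)}\Delta_k\le\mathcal L_k^{\rho/5-1}(\mathcal L_k-\mathcal L_{k+1}).$$
This is summable, by comparison with $\int_0^1y^{\rho/5-1}dy$. So $\omega_\infty>0$ by Lemma 11.

Part (i) now gives $\mathcal L_k=k^{-1/\rho+o(1)}$. By (18), $f_k\le k^{-3/4+o(1)}$, and hence $\|\omega_k-\omega_{k+1}\|\le k^{-3/2+o(1)}$. This proves the bound on $\omega_k-\omega_\infty$ and verifies the last hypothesis of Lemma 9. ∎

## 5 Examples

**A direction that oscillates forever.** This example proves Theorem 2(C). Take $\Phi(w,x)=\operatorname{ReLU}(w_1x)^2+\operatorname{ReLU}(w_2x)^2$, the single data point $x=y=1$, and the exponential loss. Start from $w(0)=g(0)=(1,1)$ and $h(0)=0$, so that $\mathcal L(w(0))=e^{-2}<1$.

By (17), $1/2\le P_j^2\le1$. The gradient is smooth and bounded on the positive quadrant, which the flow never leaves. So every schedule determines a unique trajectory on $[0,\infty)$. Along it $z_j=2w_j\mathcal L$, and therefore
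$$(\log(w_1/w_2))'=2\mathcal L\,(P_1-P_2),$$
where $\mathcal L\asymp1/(t\log t)$ by part (B). Also $\int z_j^2\le\sqrt2e^{-2}<1$, so (16) and (17) give
$$\tfrac12e^{-A_j}\le1-P_j^2\le\tfrac12e^{2-A_j}.$$

We build the schedule in phases, always keeping $a_1+a_2=2\bar a$. First use $a=(2\bar a,0)$ until $A_1-A_2=3$, which happens because $\bar A$ is unbounded. Then use $a=(\bar a,\bar a)$ until $w_1\ge2w_2$. During this second phase,
$$P_1^2-P_2^2\ge\tfrac12(1-e^{-1})e^{-A_2}\gtrsim e^{-\bar A}.$$
By Fubini's theorem, the failure of (3) means that $\int_3^\infty e^{-\bar A}\,dt/(t\log t)=\infty$. If the phase never ended, $w_1/w_2$ would thus tend to infinity. So it ends.

Now exchange the roles of the two coordinates, and repeat forever. Each round takes time at least $3$, since $|a_1-a_2|\le1$. This defines a measurable schedule on $[0,\infty)$ with $|A_j-\bar A|\le3/2$. The ratio $w_1/w_2$ is at least $2$ at arbitrarily late times, and at most $1/2$ at arbitrarily late times. ∎

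Here $A_j(\infty)=\infty$ and each $P_j$ increases monotonically to $1$. The hypotheses of Englert et al. (2024, Theorem 2) and of Wang et al. (2021, Theorem 3) therefore hold.

**The decay coefficient changes the classifier.** In this example we verify all hypotheses of Theorem 10 and compute the limit. Take the linear predictor $\langle w,x\rangle$, the exponential loss, and the points $(1,2)$ and $(3,2)$, both labelled $1$. Run (1) with $\delta=\varepsilon=0$ from the isotropic state $w_0=0$, $g_0=(16,16)$, $h_0=(1,1)$. Fix $\rho$ and let $\eta$ be small. The constants below do not depend on $\eta$.

Both coordinates of $z_k$ are positive and of order $\mathcal L_k$. So each margin increases by $\Theta(\Delta_k)$ per step, and $\Delta_k\lesssim\eta\mathcal L_k^\rho\lesssim\eta$. It follows that $\tau_k\lesssim\Delta_k$ and $\mathcal L_k-\mathcal L_{k+1}\asymp\mathcal L_k\Delta_k$, whence
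$$\sum_k\tau_k^2\lesssim\eta\sum_k\mathcal L_k^{\rho-1}(\mathcal L_k-\mathcal L_{k+1})\lesssim\eta.$$
Since $z_0=(4,4)$, we have $f_0=0$. Lemma 11 then gives $\sum f_k^2\lesssim\eta$ and $\omega_\infty=\omega_0(1-O(\eta))$. By (19), $\Delta_k\asymp\eta\mathcal L_k^\rho$, so $\mathcal L_k\to0$. The iterates lie in the positive quadrant, where the normalized margin is at least $1$. Thus Theorem 10(ii) applies.

The margin problem is strictly convex, and only its first constraint is active at the solution. That solution is proportional to $\sqrt{\omega_\infty}\,(1,2^\rho)$. Therefore
$$\lim_{k\to\infty}w_{k,2}/w_{k,1}=2^\rho\,(1+O(\eta)).$$
The Euclidean max-margin classifier has ratio $2$, so the difference persists as $\eta\to0$.

## 6 Conclusion

With positive stability terms, the AdaDelta flow selects a weighted Euclidean margin whatever its decay rates. Without them, the ratio of the decay rates selects the exponent of the norm, on the whole class of non-smooth homogeneous definable networks. In the discrete algorithm, the one-step lag between the averages makes the effective ratio equal to $\rho$.

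Theorem 10 is narrower than Theorem 2, since it needs smoothness and assumptions on the trajectory. We do not know how to describe the limit when some coordinates of $\omega_\infty$ vanish. The cases in which only some of the stability terms are zero also remain open.
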